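# Pairs Suffice: Unconditional Landmark Embeddings of Persistence Diagrams and the Optimal Distortion of $k$-Fold Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

A landmark embedding of an $n$-point persistence diagram can read all $n$ points jointly, at exponential cost, or sum over single points, at the risk of cancellation. We study the maps in between: Hilbert-valued sums over groups of at most $k$ points. At $k=1$ no such map is bi-Lipschitz. We prove three results. *(i)* One explicit Lipschitz function of two points, built from products of landmark hats, gives a map with $\|\Phi(A)-\Phi(B)\|\ge c\,W_2(A,B)\ge c\,d_{\mathcal B}(A,B)$ for all diagrams. The constant $c$ is absolute, and no coherence hypothesis is needed. *(ii)* This map has $W_p$-distortion $\Theta(n^{\max\{3/2,\,2-1/p\}})$, which is optimal among pairwise maps for every $1\le p\le\infty$. *(iii)* For $2\le k\le n^{1/4}/\log^3n$, the least bottleneck distortion of $k$-fold pooling is $\Theta(n^2/k^3)$. The lower bound holds for every $k$ and for arbitrary, possibly learned, functions of $k$ points.

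**Keywords:** persistent homology; landmark embedding; bi-Lipschitz embedding; Janossy pooling; polynomial method.

## 1 Introduction

Persistent homology describes a point cloud or a graph by a persistence diagram, and most learning methods need that diagram as a vector in Hilbert space. Many vectorizations keep close diagrams close. A guarantee that separated classes stay separated needs the opposite inequality, which is much harder to obtain.

Mitra and Virk (2024) obtained an explicit one on the space $\mathcal D_n$ of diagrams with at most $n$ points. Their landmarks are whole diagrams, so a grid of size $M$ costs about $M^n$ coordinates. Majhi, Mitra, Virk and Bagchi (2026) made the construction practical by summing single-point coordinates. Sums can cancel, however: $\{x-\delta,x+\delta\}$ looks like $\{x,x\}$. Their lower bound therefore assumes a condition, $\nu$-coherence, that excludes cancellation. This leaves a choice between an unconditional guarantee that couples all points and a conditional one that couples none.

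We ask how many points must be coupled, and what each additional point buys.

**Definition 1.1 (Pooling order).** A map $\Phi$ from $\mathcal D_n$ to a Hilbert space has *order $k$* if
$$\Phi(\{a_1,\dots,a_m\})=\sum_{I\subseteq[m],\ |I|\le k}\phi_{|I|}\big((a_i)_{i\in I}\big)$$
for some symmetric functions $\phi_0,\dots,\phi_k$. We write $\mathrm{Dist}_p(n,k)$ for the infimum of the numbers $\Gamma$ such that some map of order $k$ satisfies $W_p(A,B)\le\|\Phi(A)-\Phi(B)\|\le\Gamma\,W_p(A,B)$ on $\mathcal D_n$.

Here $W_p$ is the $p$-Wasserstein distance and $W_\infty=d_{\mathcal B}$ is the bottleneck distance. Summation has order $1$. By inclusion–exclusion, every map has order $n$. A map whose coordinates are polynomials of degree $k$ in summed features has order $k$.

### 1.1 Contribution and Organization

*(i) An unconditional lower bound at order two.* Products of two summed hat coordinates give a map with
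$$c\,W_2(A,B)\le\|\Phi(A)-\Phi(B)\|\le C\,n\,W_1(A,B)$$
on all of $\mathcal D_n$ (Theorem 2.1, proved in Sections 2 and 3). The lower constant does not depend on the cardinality, the scale or a bounding frame. Truncation to $M$ landmarks and $N$ scales leaves $O(MN)$ coordinates (Corollary 2.2).

*(ii) Improvement with the order.* Multiplying these coordinates by polynomials in local point counts reduces the distortion by a factor of order $k^3$ (Theorem 4.1).

*(iii) Matching lower bounds* (Theorem 5.1). Together the results give, for $n\ge2$,
$$\mathrm{Dist}_p(n,1)=\infty,\qquad \mathrm{Dist}_p(n,2)\asymp n^{\max\{3/2,\,2-1/p\}}\qquad(1\le p\le\infty),$$
$$\mathrm{Dist}_p(n,k)\asymp\frac{n^{2-1/p}}{k^3}\qquad\Big(2\le p\le\infty,\quad 2\le k\le \frac{n^{1/4}}{\log^3n}\Big).$$

The bottleneck rate has a short explanation. The splitting of a double point is invisible to the part of $\Phi$ that is linear in the multiplicity, so the quadratic part must detect it. A polynomial of degree $k$ on $[0,n]$ cannot suppress quadratic growth before multiplicity $n/k^2$. A diagram can hold $k^2$ clusters of that size, and their effects add in quadrature to $k\,(n/k^2)^2$.

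### 1.2 Related Work

**Landmark embeddings.** Majhi, Mitra and Virk (2026) improve the constants of the $n$-fold construction; those maps are coarse and uniform embeddings but are not bi-Lipschitz. Bagchi et al. (2026) give an additive embedding into $\ell^1$ with an unconditional lower gauge $t/\mathrm{polylog}(t,n)$. They expand a transport potential in hierarchical hats, in the tradition of Shirdhonkar and Jacobs (2008). We use the same expansion in Lemmas 3.2 and 3.3.

**Bi-Lipschitz embeddings.** Carrière and Bauer (2019) show that $\mathcal D_n$ has no bi-Lipschitz embedding in finite dimension. Bate and García Pulido (2022) embed it in Hilbert space with $W_2$-distortion $O(n^{9/2})$, without any restriction on the order. Our map has distortion $O(n^{3/2})$ at order two. The sliced Wasserstein distance of Carrière, Cuturi and Oudot (2017) is bi-Lipschitz to $W_1$, but its target is $L^1$.

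**Pooling of multisets.** Order-$k$ maps are the $k$-ary Janossy poolings of Murphy et al. (2019). The failure at order one is the differentiability argument of Amir et al. (2023). Reshef and Dym (2025) show that piecewise linear pooling into $\mathbb R^m$ is never injective for $k<n$. With a Hilbert target, the threshold for a bi-Lipschitz embedding turns out to be $k=2$. Our use of Markov's inequality and Chebyshev-type polynomials follows the polynomial method of Nisan and Szegedy (1994).

## 2 Pairwise Landmark Embedding

We write a birth–death pair as $y=(\frac{b+d}2,\frac{d-b}2)$. The diagonal becomes the horizontal axis, and $\mathrm{ht}(y)=y_2$ is the distance to it. We use the maximum norm $|\cdot|$ in these coordinates, which changes distances by a factor of at most $2$. The closed ball is $Q(x,t)$. Throughout, $n\ge2$, logarithms are binary, and $\lesssim$, $\asymp$, $O(\cdot)$ hide absolute constants.

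A diagram is a counting measure: $A(g)=\sum_{a\in A}g(a)$, and $A(U)$ is the number of its points in $U$. A *matching* of $A$ with $B$ is a family of segments $[a,b]$, called *edges*. Each point of $A$ is used once as a first endpoint, each point of $B$ once as a second endpoint, and all other endpoints lie on the diagonal. The distance $W_p$ is the least $\ell^p$ norm of the edge lengths. On $\mathcal D_n$,
$$W_{p'}\le W_p\le(2n)^{1/p-1/p'}W_{p'}\qquad(p\le p').\tag{2.1}$$

A matching yields a path inside $\mathcal D_n$: move the points of $A$ along their edges, then move the remaining points of $B$ out of the diagonal. All our coordinates are Lipschitz and ignore diagonal points. To prove a Lipschitz bound for $W_p$, it therefore suffices to bound the derivative, at almost every time, by the $\ell^p$ norm of the velocities $v_y$ of the points.

**Landmarks.** A *landmark* is a pair $(s,q)$ with $s\in2^{\mathbb Z}$ and $q\in s\mathbb Z^2$. Its hat and its summed coordinate are
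$$\varphi_{s,q}(y)=\prod_{i=1}^2\Big(1-\frac{|y_i-q_i|}{s}\Big)_+,\qquad u_{s,q}(A)=A(\varphi_{s,q}).$$
The hats of one scale sum to $1$. The interpolation $I_sg=\sum_qg(q)\varphi_{s,q}$ reproduces affine functions and satisfies $I_sI_{2s}=I_{2s}$ and $|g-I_sg|\le s\,\mathrm{Lip}(g)$.

**Anchors.** Put $K=2^{11}$. An *anchor* is a landmark $z=(r,\zeta)$ with $\mathrm{ht}(\zeta)\ge32Kr$; we write $\theta_z=u_{r,\zeta}$. Its *core* is $Q(\zeta,r)$ and its *ring* is $\{2r\le|y-\zeta|\le2Kr\}$. A landmark $(s,q)$ is *attached* to $z$ if $s\le r$ and $4r\le|q-\zeta|\le Kr$. In that case $Q(q,2s)$ lies in the ring.

An anchor *splits* two points if one lies in its core and the other in its ring. Their distance is then comparable to $r$, so each pair is split by $O(1)$ anchors.

**The embedding.** Define
$$\Lambda_{s,q}=\frac{s\,u_{s,q}}{\log(\mathrm{ht}(q)/s)}\quad(\mathrm{ht}(q)\ge4s),\qquad \Pi_{z,s,q}=\frac{s\,\theta_z\,u_{s,q}}{\log(2r/s)}\quad((s,q)\text{ attached to }z),$$
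and set $\Phi=(n\Lambda,\Pi)$. If $A$ is padded to $n$ points with diagonal points, then $\Phi(A)=\sum_{i,j}\phi(a_i,a_j)$ for a function $\phi$ that does not depend on $n$.

**Theorem 2.1 (Unconditional distortion bounds).** *For all $A,B\in\mathcal D_n$,*
$$W_2(A,B)\lesssim\|\Phi(A)-\Phi(B)\|_{\ell^2}\lesssim n\,W_1(A,B).$$
*Hence $\mathrm{Dist}_p(n,2)\lesssim n^{\max\{3/2,\,2-1/p\}}$ for $1\le p\le\infty$.*

*Proof of the upper bound.* Each $s\varphi_{s,q}$ is $2$-Lipschitz, and a point meets $O(1)$ hats per scale. The reciprocal logarithms are square-summable over the scales. So $\Lambda$ is $O(1)$-Lipschitz for $W_1$.

For the same reasons, the vector $U_z(b)=(s\varphi_{s,q}(b)/\log(2r/s))_{s,q}$ has norm $O(r)$ and derivative $O(1)$. Now $\Pi_z(A)=\sum_{a,b\in A}\varphi_{r,\zeta}(a)U_z(b)$. A pair contributes to $O(1)$ anchors, each time with derivative $O(|v_a|+|v_b|)$. Summing over pairs gives the bound. $\square$

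The lower bound is proved in Section 3. The distortion estimate then follows from (2.1).

**Corollary 2.2 (Finite affine certificate).** *Consider diagrams in a birth–death frame $[0,L]^2$, and keep only the coordinates with $s\ge R_1$, where $R_1\le L$. Put $M=(L/R_1)^2$ and $N=\log(2L/R_1)$. The resulting map $\Phi'$ has $O(MN)$ nonzero coordinates and satisfies*
$$\|\Phi'(A)-\Phi'(B)\|\ge c\,\big(d_{\mathcal B}(A,B)-Cn^2R_1\big)$$
*with absolute constants $c,C>0$.*

*Proof.* There are $O(M)$ relevant landmarks. Each is attached to $O(1)$ anchors at each of $O(N)$ scales. The discarded coordinates have norm $O(R_1)$ per pair of points. $\square$

**Local counts.** The proofs use two smoothed point counts. Put $D_z(y)=1+|y-\zeta|/r$ and
$$\xi_z(y)=\frac1{D_z(y)}\Big(1-\frac{2|y-\zeta|}{\mathrm{ht}(\zeta)}\Big)_+.$$
For a diagram $S$, let
$$N_z=S(\xi_z^2),\qquad N_{s,q}=\sum_{y\in S}\Big(1-\frac{|y-q|}{2s}\Big)_+^2 .$$
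Let $c_z$ and $a_z$ be the numbers of points of $S$ in the core and the ring. Directly from the definitions,
$$c_z+a_z\le S(Q(\zeta,2Kr))\lesssim N_z,\qquad u_{s,q}\le4N_{s,q},\qquad \sum_{q}N_{s,q}\lesssim a_z.\tag{2.2}$$
The last sum runs over the landmarks of one scale attached to $z$.

Write $\mathrm{rk}_y(b)=S(Q(y,|y-b|))$. The $j$-th closest point of $S$ to $y$ has $\mathrm{rk}_y\ge j$.

**Lemma 2.3 (Counts dominate ranks).** *If $|y-\zeta|\le\mathrm{ht}(\zeta)/16$ and $b\in Q(\zeta,2Kr)$, then $N_z\gtrsim D_z(y)^{-2}\,\mathrm{rk}_y(b)$. In particular, $N_z\gtrsim\mathrm{rk}_b(b')$ whenever $z$ splits $b$ and $b'$.*

*Proof.* The ball $Q(y,|y-b|)$ lies within distance $2|y-\zeta|+2Kr\le\frac3{16}\mathrm{ht}(\zeta)$ of $\zeta$. On it, $\xi_z\gtrsim1/D_z(y)$. $\square$

## 3 The Unconditional Lower Bound

We prove a weighted statement, which will also serve in Section 4. Fix $A,B\in\mathcal D_n$, and put $S=A+B$ and $\Xi=A-B$. All counts in this section refer to $S$. For a coordinate $X$, write $\Delta X=X(A)-X(B)$. Given $\gamma>0$, let $\beta_{s,q}=(1+N_{s,q})^{1/2}/\gamma$ and
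$$E_0^2=\sum_{s,q}\Big(\frac{\Delta\Lambda_{s,q}}{\beta_{s,q}}\Big)^2,\qquad E_z^2=\sum_{s,q}\Big(\frac{\Delta\Pi_{z,s,q}}{1+N_z\beta_{s,q}}\Big)^2,\qquad E^2=E_0^2+\sum_zE_z^2.$$

**Proposition 3.1 (Weighted lower bound).** $\;W_2(A,B)\lesssim\big(1+\gamma^{-1}\sqrt n\log^4n\big)\,E$.

For $\gamma=n$ the prefactor is bounded and $E\le\|\Phi(A)-\Phi(B)\|$. So the proposition completes the proof of Theorem 2.1.

In the proof, $\eta>0$ is a small absolute constant, fixed at the end. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $\eta$, while those in $\lesssim_\eta$ and $O_\eta(\cdot)$ may.

### 3.1 What the Coordinates Determine

Call an anchor *good* if $\theta_z(S)>0$ and $\theta_z(S)\ge\eta^2N_z/\log(2+N_z)$. A good anchor has $N_z\gtrsim1$. For such an anchor put
$$\kappa_z=-\frac{\theta_z(\Xi)}{\theta_z(S)}\in[-1,1],\qquad e_z=\sqrt{a_z}\,\log^{5/2}(2+N_z)\Big(\frac1{N_z}+\frac1\gamma\Big)E_z.$$
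A function is *visible* from $z$ if it is $O(1)$-Lipschitz and supported in $\{5r\le|y-\zeta|\le(K-1)r\}$. The next lemma says that, up to the error $e_z$, the two diagrams are proportional on this region.

**Lemma 3.2 (Pair coordinates).** *If $z$ is good and $g$ is visible from $z$, then*
$$\Xi(g)=\kappa_zS(g)+O_\eta(e_z)+O(\eta^2r/N_z).$$
*The last term is absent if $g$ is affine on the ball of radius $s_z=\eta^2r/(1+N_z)^2$ about each point of $S$.*

*Proof.* Let $s_0$ be the largest dyadic number at most $s_z$. Telescoping gives
$$g_0:=I_{s_0}g=I_rg+\sum_{s_0\le s<r}(I_s-I_{2s})g=\sum_{s,q}\alpha_{s,q}\,s\varphi_{s,q}.$$
Here $|\alpha_{s,q}|\lesssim1$, and only landmarks attached to $z$ occur. Therefore
$$\tfrac12\theta_z(S)\big(\Xi(g_0)-\kappa_zS(g_0)\big)=\theta_z(A)A(g_0)-\theta_z(B)B(g_0)=\sum_{s,q}\alpha_{s,q}\log(2r/s)\,\Delta\Pi_{z,s,q}.$$
Only landmarks with $u_{s,q}(S)>0$ contribute, and these have $N_{s,q}\ge1/4$. By (2.2), the sum of $1+N_{s,q}$ over them is $O(a_z)$ at each scale. There are $O_\eta(\log(2+N_z))$ scales. By Cauchy–Schwarz, the right side is
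$$O_\eta\big(\sqrt{a_z}\,\log^{3/2}(2+N_z)\,(1+N_z/\gamma)\,E_z\big).$$
Division by $\theta_z(S)$ gives $O_\eta(e_z)$. Replacing $g_0$ by $g$ costs $O(a_zs_0)=O(\eta^2r/N_z)$. In the affine case $g_0=g$ on $S$. $\square$

**Lemma 3.3 (Linear coordinates).** *Let $G$ be $O(1)$-Lipschitz and vanish on the diagonal. Put $\Omega=(n/\eta)^4$. Let $S'$ consist of the points $y\in S$ for which $G$ is not affine on $Q(y,4\,\mathrm{ht}(y)/\Omega)$. Then*
$$\Xi(G)=O_\eta\big(\gamma^{-1}\sqrt n\,\log^{3/2}n\;E_0\big)+O\Big(\sum_{y\in S'}\mathrm{ht}(y)/\Omega\Big).$$

*Proof.* The function $G_s=\sum_{\mathrm{ht}(q)\ge4s}G(q)\varphi_{s,q}$ is within $O(s)$ of $G$ and vanishes up to height $3s$. Summing $G_s-G_{2s}$ over all dyadic $s$ gives
$$G=\sum_{\mathrm{ht}(q)\ge4s}\alpha_{s,q}\,s\varphi_{s,q},\qquad|\alpha_{s,q}|\lesssim1.$$
Consider first the terms with $\mathrm{ht}(q)\le\Omega s$. A point lies in $Q(q,2s)$ for $O(\log\Omega)$ of them. Cauchy–Schwarz, as in Lemma 3.2, bounds their contribution by the first error term.

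The other terms that are nonzero at $y$ have $s<2\,\mathrm{ht}(y)/\Omega$, so they contribute $O(\mathrm{ht}(y)/\Omega)$ there. For them $s\alpha_{s,q}=G(q)-I_{2s}G(q)$, which is zero if $G$ is affine on $Q(y,2s)$. $\square$

### 3.2 Localizing the Transport

Fix an optimal matching for $W_1$. By Kantorovich duality there is a $1$-Lipschitz function $f$, zero on the diagonal, with $f(a)-f(b)=|a-b|$ on every edge. Let $\mathcal L(x,t)$ be the total length of the edges that meet $Q(x,t)$.

For each edge of positive length, choose an endpoint $x\in S$, and let $\rho>0$ be the largest $t$ with $\mathcal L(x,t)\ge t/16$. Then
$$\mathcal L(x,\rho)\ge\rho/16,\qquad \mathcal L(x,t)\le t/16\quad(t\ge\rho).\tag{3.1}$$
Select pairs $(x,\rho)$ greedily, by decreasing $\rho$, so that the balls $Q(x,2^8\rho)$ are disjoint. Call the selected pairs *windows*. Every chosen endpoint lies in $Q(x_w,2^9\rho_w)$ for some window $w$. Hence
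$$W_2(A,B)^2\le\sum_w\mathcal L(x_w,2^9\rho_w)^2\lesssim\sum_w\rho_w^2.\tag{3.2}$$
For a window $(x,\rho)$ and $i\ge0$, put $\rho_i=2^i\rho$ and $m_i=S(Q(x,\rho_i))\ge1$.

**Lemma 3.4 (Balanced cutoffs).** *There is a $(4/\rho_i)$-Lipschitz function $0\le h_i\le1$, equal to $1$ on $Q(x,\rho_i)$ and to $0$ off $Q(x,\rho_{i+1})$, that is constant on every edge and on the ball of radius $\rho_i/(16m_{i+1})$ about each point of $S$. It satisfies $\Xi(fh_i)\ge\rho/16$. If $Q(x,\rho_{i+1})$ misses the diagonal, then $\Xi(h_i)=0$.*

*Proof.* From the interval $[\frac54\rho_i,\frac74\rho_i]$, remove the values that $|y-x|$ takes on the edges and on the small balls. The edges remove length at most $\rho_i/8$, by (3.1). The balls also remove at most $\rho_i/8$. Let $h_i$ be the function of $|y-x|$ that falls from $1$ to $0$ at constant speed on the remaining set, and has derivative zero elsewhere. The last two claims follow by summing over edges. $\square$

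Call an index $i\ge2$ *quiet* if
$$\rho_i\le\eta^2\,\mathrm{ht}(x)/n\qquad\text{and}\qquad m_j-m_i\le\eta\,2^{j-i}m_i\quad\text{for all }j>i.\tag{3.3}$$
Let $i_*\ge2$ be the first index that is not quiet, and put $R=\rho_{i_*}$. The window is *short* if $i_*\le7$ and *long* otherwise. Independently of this, it is *low* if $R>\eta^2\mathrm{ht}(x)/n$.

**Lemma 3.5 (Separation).** *Distinct windows satisfy $|x-x'|\ge4\min\{R,R'\}$.*

*Proof.* Suppose not, and put $d=|x-x'|>2^8\max\{\rho,\rho'\}$. Choose $i,i'$ with $\rho_i,\rho'_{i'}\in(d/8,d/4]$. Both indices are quiet. The two balls are disjoint, and each lies in the $16$-fold dilate of the other. So $m'_{i'}\le16\eta m_i$ and $m_i\le16\eta m'_{i'}$, which is impossible. $\square$

We will find anchors by three observations. Every landmark chosen below has $r+|\zeta-x|\lesssim\eta\,\mathrm{ht}(x)$, so it is an anchor when $\eta$ is small.

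**(A)** Given $M$ points of $S$ in a set of diameter $O(r)$, some hat of scale $r$ is positive at one of them and has $\theta_z(S)\gtrsim M$. This holds because the hats sum to $1$.

**(B)** If $m_l\lesssim2^{l-j}M$ for all $l\ge j$, and $r+|\zeta-x|\lesssim\rho_j$, then $N_z\lesssim M$. This holds because $\xi_z(y)^2\lesssim\min\{1,\rho_j^2/|y-x|^2\}$. In particular, $N_z\lesssim m_j$ when $j$ is quiet.

**(C)** Suppose $Q(o,t/4)$ contains $M$ points of $S$. Apply (A) with $r\in(t/16,t/8]$. The resulting anchor has $|\zeta-o|\le3t/8$, so every $O(1)$-Lipschitz function supported in $\{t\le|y-o|\le4t\}$ is visible from it.

### 3.3 Proof of Proposition 3.1

**Step 1 (the scale $R$).** For each window put $h=h_{i_*-2}$, which is supported in $Q(x,R/2)$. Define a test function $g$ as follows.

- For a short window, $g=(f-c)h$.
- For a long window, $g=(\ell-c)h$, where $\ell$ maximizes $\Xi(\ell h)$ among $1$-Lipschitz linear functions.

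The constant $c$ is chosen so that $S(g)=0$, with one exception. If $Q(x,R/2)$ meets the diagonal, then the window is short and low, and we take $c=0$. In all cases $g$ is $O(1)$-Lipschitz and vanishes on the diagonal.

Put $\tau=\Xi(g)\ge0$. By Lemma 3.4, short windows have $\tau\ge\rho/16$. We claim that
$$\sum_w\tau_w^2\lesssim_\eta\big(1+\gamma^{-2}n\log^7n\big)E^2.\tag{3.4}$$

*Windows that are not low.* Here the second condition of (3.3) fails at $i_*$. Choose $j>i_*$ maximizing $2^{-j}(m_j-m_{i_*})$, and put $M=m_j-m_{i_*}$. Then $M>\eta2^{j-i_*}m_{i_*}$, and so
$$\rho_j\le RM/\eta\le2\eta\,\mathrm{ht}(x).$$
Maximality also gives $m_j-m_{j-1}\ge M/2$, and $m_l\lesssim2^{l-j}M/\eta$ for $l\ge j$.

Apply (A) to the points of $Q(x,\rho_j)\setminus Q(x,\rho_{j-1})$, with $r\in(\rho_j/64,\rho_j/32]$. Assign the window to the resulting anchor $z$. By (B), $N_z\lesssim M/\eta$, so $z$ is good. The support of $g$ lies at distance between $7r$ and $81r$ from $\zeta$, so $g$ is visible. By (2.2), $m_j\lesssim N_z$, and hence
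$$\eta r/N_z\lesssim R\lesssim r.\tag{3.5}$$
For a long window, $g$ is affine within distance $R/(64m_j)\gtrsim\eta r/N_z^2$ of each point of $S$. This distance exceeds $s_z$.

Group the windows assigned to $z$ by $\lfloor\log R\rfloor$ and by whether they are short or long. By (3.5) there are $O_\eta(\log(2+N_z))$ groups. Within a group the supports are disjoint, by Lemma 3.5, so the sum of the test functions is visible. Lemma 3.2 bounds the sum of $\tau$ over the group by $O_\eta(e_z)+O(\eta^2r/N_z)$.

For a long group the last term is absent. For a short group it is $O(\eta R)=O(\eta\tau)$, for any member of the group, and can be absorbed. These windows therefore contribute $O_\eta\big(\sum_z\log^2(2+N_z)\,e_z^2\big)$ to the left side of (3.4). Since $a_z\lesssim N_z\le2n$, this is within the claimed bound.

*Low windows.* Let $G$ be the sum of their test functions. The short ones have disjoint supports. A long one satisfies $\eta^2\mathrm{ht}(x)/n<R\le2\eta^2\mathrm{ht}(x)/n$. If the supports of two long ones met, their values of $R$ would differ by a factor of at most $3$, contrary to Lemma 3.5. So $G$ is $O(1)$-Lipschitz.

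Let $y\in S$. If $Q(y,4\,\mathrm{ht}(y)/\Omega)$ meets the support of the test function of a low window, then $\mathrm{ht}(y)\lesssim nR/\eta^2$. The radius of this ball is then $O(\eta^2R/n^3)$. If the window is long, its test function is affine on the ball. Thus each $y\in S'$ has $\mathrm{ht}(y)/\Omega\lesssim\eta^2\tau/n^3$ for some short low window. The second error term of Lemma 3.3 can be absorbed, and
$$\sum_{w\text{ low}}\tau_w\lesssim_\eta\gamma^{-1}\sqrt n\,\log^{3/2}n\;E.$$
This proves (3.4).

In Steps 2–4, fix a long window $w$. Let $Z_w$ be the set of anchors chosen in these steps. All of them will be good, and each is used $O(1)$ times. Call a quantity *negligible* if it is
$$O(\eta\rho)+O_\eta\Big(\tau+\sum_{z\in Z_w}e_z\Big).$$
We will show that $\rho$ itself is negligible.

**Step 2 (first moments, from scale $R$ down to $\rho$).** Let $\ell$ be affine and $O(1)$-Lipschitz. By the definition of $\tau$, we have $|\Xi(\ell h_{i_*-2})|\lesssim\tau$.

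For $6\le i\le i_*-3$, apply (C) with $o=x$, $t=\rho_i$ and $M=m_{i-2}$. The index $i-2$ is quiet, so the anchor is good by (B). Since $h_{i+1}-h_i\ge0$, there is a value $c$ of $\ell$ on $Q(x,\rho_{i+2})$ for which $g=(\ell-c)(h_{i+1}-h_i)$ has $S(g)=0$.

This $g$ is visible. Since $m_{i+2}\lesssim N_z$, it is also affine within distance $s_z$ of each point of $S$. Lemmas 3.2 and 3.4 give
$$\Xi\big(\ell(h_{i+1}-h_i)\big)=\Xi(g)=O_\eta(e_z).$$
Summing over $i$ shows that $\Xi(\ell h_6)$ is negligible.

**Step 3 (down to the main cluster).** Put $m=m_2$. Let $M(t)$ be the largest number of the $m$ points of $Q(x,4\rho)$ that fit in a ball of radius $t$. Let $J$ be the least integer with $4\rho\,2^{-J}\le\eta\rho/m$. Let $\sigma$ be the first of the radii $4\rho\,2^{-j}$, $0\le j<J$, for which
$$M(\sigma)-M(\sigma/2)>\eta m/J.\tag{3.6}$$
If there is none, put $\sigma=4\rho\,2^{-J}$. In both cases $M(\sigma)\ge(1-\eta)m$.

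Let $Q(o,\sigma)$ attain $M(\sigma)$; then $|o-x|\le8\rho$. Since the index $2$ is quiet, the support of $h_6$ contains at most $33\eta m$ points of $S$ outside $Q(o,\sigma)$.

For $i\ge0$, let $\psi_i$ equal $1$ on $Q(o,2^{i+2}\sigma)$, equal $0$ off $Q(o,2^{i+3}\sigma)$, and be linear in $|y-o|$ in between. Put $\psi=\psi_0$. Its support lies in $Q(x,40\rho)$, where $h_6=1$.

Let $F$ be any $O(1)$-Lipschitz function with $|F(o)|\lesssim\sigma$. Then
$$F(h_6-\psi)=\sum_{i\ge0}g_i,\qquad g_i=Fh_6(\psi_{i+1}-\psi_i),$$
and only terms with $2^i\sigma\lesssim\rho$ are nonzero. By (C) and (B), each such $g_i$ is visible from a good anchor with $r\asymp2^i\sigma$ and $\theta_z(S)\gtrsim m$.

The core of this anchor lies within $O(\rho)$ of $x$. So (3.1) gives $|\theta_z(\Xi)|\lesssim\rho/r$, and
$$|\kappa_zS(g_i)|\lesssim\frac{\rho}{rm}\cdot r\,S(\operatorname{supp}g_i).$$
The supports have bounded overlap and contain $O(\eta m)$ points in all. These terms therefore sum to $O(\eta\rho)$. The errors $\eta^2r/N_z$ sum to $O(\eta^2\rho)$. By Lemma 3.2, $\Xi(F(h_6-\psi))$ is negligible.

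Combining this with Step 2 and Lemma 3.4, and writing $f_0=f-f(o)$, we obtain
$$\Xi(F\psi)\text{ is negligible when }F\text{ is affine},\qquad \Xi(f_0\psi)\ge\rho/16-\text{negligible}.\tag{3.7}$$

**Step 4 (inside the main cluster).** We show that $\Xi(f_0\psi)$ is negligible. If $\sigma\le\eta\rho/m$, it is $O(\sigma m)=O(\eta\rho)$. Otherwise (3.6) holds, and we use two anchors.

Take a dyadic $r\in(\sigma/128,\sigma/64]$. Applying (A) to $Q(o,\sigma)$ gives an anchor $z_+=(r,\zeta_+)$ with $\theta_{z_+}(S)\gtrsim m$. By (3.6), more than $\eta m/J$ points of $Q(o,\sigma)$ lie outside $Q(\zeta_+,\sigma/2)$. Applying (A) to them gives $z_-=(r,\zeta_-)$ with
$$\theta_{z_-}(S)\gtrsim\eta m/J,\qquad|\zeta_+-\zeta_-|\ge31r.$$
Both anchors have $N_z\asymp m$, and $J\lesssim\log(1/\eta)\log(2+m)$. So both are good.

Let $\ell$ be a $1$-Lipschitz affine function with $\ell(\zeta_\pm)=\pm|\zeta_+-\zeta_-|/2$. For a small absolute constant $c_0$, put
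$$\psi_+=\psi\cdot\min\{1,(1+\ell/(c_0r))_+\},\qquad\psi_-=\psi-\psi_+ .$$
Then $\psi_\pm=1$ on the core of $z_\pm$. The support of $\psi_\pm$ lies at distance between $14r$ and $1153r$ from $\zeta_\mp$. So for $F$ as in Step 3, the function $F\psi_\pm$ is visible from $z_\mp$.

Write $F_\pm=S(F\psi_\pm)/S(\psi_\pm)$ for the two averages of $F$, and put $X_\pm=\kappa_{z_\mp}S(\psi_\pm)$. Lemma 3.2 gives
$$\Xi(F\psi)=X_+F_++X_-F_-+\text{negligible}.\tag{3.8}$$
We have $\ell_-\le0$. If $c_0$ is small enough, we also have
$$S(\ell\psi_+)\ge14r\,\theta_{z_+}(S)-2c_0rm\gtrsim\sigma m.$$
Hence $\ell_+-\ell_-\gtrsim\sigma$.

Take $F=\ell-\ell_-$ in (3.7) and (3.8). This shows that $\sigma X_+$ is negligible. The constant function $F=\sigma$ then shows the same for $\sigma X_-$. Finally, $F=f_0$ in (3.8) shows that $\Xi(f_0\psi)$ is negligible.

By (3.7), $\rho$ is negligible. We now fix $\eta$ small enough to absorb the term $O(\eta\rho)$. Every long window then satisfies
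$$\rho_w\lesssim\tau_w+\sum_{z\in Z_w}e_z.\tag{3.9}$$

**Step 5 (summation).** A good anchor has $a_z\lesssim a_zc_z\log(2+N_z)/N_z$. By Cauchy–Schwarz,
$$\Big(\sum_{z\in Z_w}e_z\Big)^2\lesssim\sum_{z\in Z_w}a_zc_z\Big(N_z^{-5/2}+\frac{\log^6n}{\gamma^2N_z}\Big)\cdot\sum_{z\in Z_w}E_z^2.$$
The product $a_zc_z$ counts the pairs $b,b'$ split by $z$, and each pair is split $O(1)$ times. Each anchor in $Z_w$ lies within $Kr$ of a point $y\in\{x,o\}$. Lemma 2.3 therefore gives
$$N_z^{-5/2}\lesssim\mathrm{rk}_y(b)^{-5/4}\,\mathrm{rk}_b(b')^{-5/4},\qquad N_z^{-1}\lesssim\mathrm{rk}_b(b')^{-1}.$$
Summing over $b'$ and then over $b$ bounds the first factor by $O(1+\gamma^{-2}n\log^7n)$.

It remains to check that an anchor belongs to $O(1)$ of the sets $Z_w$. If $z\in Z_w$, then $r\lesssim R_w$ and $|\zeta-x_w|\le Kr+8\rho_w$. At most one such window has $\rho_w\ge Kr$, because the balls $Q(x_w,9\rho_w)$ are disjoint. The centers of the others lie within $9Kr$ of $\zeta$, and by Lemma 3.5 their mutual distances are $\gtrsim r$. So there are $O(1)$ of them.

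The proposition now follows from (3.2), (3.4), (3.9) and the bound $\rho\le16\tau$ for short windows. $\square$

## 4 Higher Pooling Orders

The Lipschitz constant of $\Phi$ is large because crowded regions contain many pairs. At higher order we can damp the coordinates in those regions.

**Theorem 4.1 (Upper bound at order $k$).** *For $2\le p\le\infty$ and $2\le k\le\sqrt n$,*
$$\mathrm{Dist}_p(n,k)\lesssim\frac{n^{2-1/p}}{k^3}\Big(1+\frac{k^2\log^5n}{\sqrt n}\Big).$$

*Proof.* By (2.1) we may take $p=2$.

**Step 1 (construction).** Let $d_0$ be the largest power of two with $16(d_0-1)\le k-2$. Put $\mu=n/d_0^2$, so that $\mu\ge1$ and $\mu\asymp n/k^2$. A *level* is a number $\lambda=n/d^2$ with $d\in\{1,2,4,\dots,d_0\}$. The Fejér polynomial $F_\lambda$, of degree $d-1$, is defined by
$$F_\lambda(n\sin^2t)=\Big(\frac{\sin dt}{d\sin t}\Big)^2.$$
This formula and Markov's inequality give
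$$0\le F_\lambda(x)\le\min\{1,\lambda/x\}\ \text{ and }\ |F_\lambda'(x)|\le2/\lambda\ \text{ on }[0,n],\qquad F_\lambda\ge4/\pi^2\ \text{ on }[0,\lambda].\tag{4.1}$$

Put $w_{\mu,\mu}=1$, and $w_{\lambda,\lambda'}=1/\log n$ for all other pairs of levels. Then $\sum w_{\lambda,\lambda'}^2\lesssim1$. For all levels $\lambda,\lambda'$ and $e\in\{4,8\}$, let $\Psi$ have the coordinates
$$\frac{w_{\lambda,\lambda'}\,\mu^{3/2}}{\lambda\sqrt{\lambda'}}\;\Pi_{z,s,q}\,F_\lambda(N_z)^eF_{\lambda'}(N_{s,q})^e\qquad\text{and}\qquad\frac{\mu^{3/2}}{\sqrt{\lambda'}\,\log n}\;\Lambda_{s,q}\,F_{\lambda'}(N_{s,q})^e.$$
The counts are evaluated on the input diagram. They are summed features with values in $[0,n]$. So $\Psi$ has order at most $2+16(d_0-1)\le k$.

**Step 2 (undoing the damping).** Fix $A,B$ and a coordinate $\Pi=\Pi_{z,s,q}$. Choose the least levels with
$$\lambda\ge\min\{n,N_z(A+B)\},\qquad\lambda'\ge\min\{n,N_{s,q}(A+B)\}.$$
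By (4.1), the factor $T=F_\lambda(N_z)^4F_{\lambda'}(N_{s,q})^4$ lies in a fixed interval $[c,1]$, with $c>0$, at both diagrams. The function $(x,y)\mapsto x^2/y$ is Lipschitz on the convex cone $\{0\le cx\le y\le x\}$, and it sends $(\Pi T,\Pi T^2)$ to $\Pi$. Hence
$$|\Delta\Pi|\lesssim|\Delta(\Pi T)|+|\Delta(\Pi T^2)|.$$

Put $\gamma=\mu/\log n$, and let the counts refer to $A+B$. If $\lambda=\lambda'=\mu$, these two coordinates have weight $1$ in $\Psi$. Otherwise $N_z\gtrsim\mu$ by (2.2), and the reciprocal of their weight is $O(N_z\beta_{s,q})$. The same argument applies to $\Lambda_{s,q}$, where the reciprocal weight is $O(\beta_{s,q})$. So $E\lesssim\|\Psi(A)-\Psi(B)\|$, and Proposition 3.1 gives
$$W_2(A,B)\lesssim\big(1+\mu^{-1}\sqrt n\log^5n\big)\|\Psi(A)-\Psi(B)\|.\tag{4.2}$$

**Step 3 (stability).** It remains to show that $\Psi$ is $O(\mu^{3/2})$-Lipschitz for $W_2$. Fix $\lambda,\lambda',e$ and a moving diagram. Write $V(U)$ for the sum of $|v_y|^2$ over its points in $U$, and $V$ for the total.

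Put $Y_{s,q}=s\,u_{s,q}F_{\lambda'}(N_{s,q})^e$. By Cauchy–Schwarz, both $s|\dot u_{s,q}|$ and $s|\dot N_{s,q}|$ are $O\big((N_{s,q}V(Q(q,2s)))^{1/2}\big)$. With (4.1) this gives
$$Y_{s,q}^2\lesssim s^2\lambda'N_{s,q},\qquad\dot Y_{s,q}^2\lesssim\lambda'\,V(Q(q,2s)).$$
The second estimate proves the required bound for the coordinates built from $\Lambda$.

For an anchor $z$, put $Y_z=(Y_{s,q}/\log(2r/s))_{s,q}$, indexed by the attached landmarks. Then
$$\|Y_z\|^2\lesssim r^2\lambda'a_z,\qquad\|\dot Y_z\|^2\lesssim\lambda'\,V(\text{ring}).$$
We must show that the blocks $P_z=\theta_zF_\lambda(N_z)^eY_z$ satisfy $\sum_z\|\dot P_z\|^2\lesssim\lambda^2\lambda'V$.

On the support of $\xi_z$ we have $r|\nabla\xi_z|\lesssim D_z^{-2}$. By Cauchy–Schwarz again,
$$r^2\dot\theta_z^2\lesssim c_zV(\text{core}),\qquad r^2\dot N_z^2\lesssim N_z\sum_{y\in\operatorname{supp}\xi_z}|v_y|^2D_z(y)^{-4}.$$
Put $\omega_z=\min\{1,\lambda/N_z\}$. The product rule, (2.2) and (4.1) give
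$$\|\dot P_z\|^2\lesssim\lambda\lambda'\omega_z^2\big(c_zV(\text{ring})+a_zV(\text{core})\big)+\lambda'\omega_z^4a_zc_z\sum_{y\in\operatorname{supp}\xi_z}|v_y|^2D_z(y)^{-4}.$$

The bracket in the first term is the sum of $|v_b|^2+|v_{b'}|^2$ over the pairs split by $z$. By Lemma 2.3, the first term summed over $z$ is at most a constant times
$$\lambda\lambda'\sum_b|v_b|^2\sum_{b'}\min\{1,\lambda/\mathrm{rk}_b(b')\}^2\lesssim\lambda^2\lambda'V.$$

For the second term, fix $y$ and $j\ge0$. Consider the anchors with $y\in\operatorname{supp}\xi_z$ and $2^j\le D_z(y)<2^{j+1}$. We claim that $\sum\omega_z^4a_zc_z\lesssim4^j\lambda^2$ over these anchors. Those with $|y-\zeta|\le\mathrm{ht}(\zeta)/16$ contribute, by Lemma 2.3, at most a constant times
$$\sum_b\min\Big\{1,\frac{4^j\lambda}{\mathrm{rk}_y(b)}\Big\}^2\sum_{b'}\min\Big\{1,\frac{\lambda}{\mathrm{rk}_b(b')}\Big\}^2\lesssim4^j\lambda^2.$$
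The others have $r\asymp2^{-j}\mathrm{ht}(y)$ and $|y-\zeta|\lesssim\mathrm{ht}(y)$. There are $O(4^j)$ of them, and each contributes $O(\lambda^2)$. This proves the claim.

Multiplying by $16^{-j}$ and summing over $j$ bounds the second term by $O(\lambda^2\lambda'V)$ as well. So $\Psi$ is $O(\mu^{3/2})$-Lipschitz, and (4.2) completes the proof. $\square$

## 5 A Matching Lower Bound

**Theorem 5.1 (Limits of $k$-fold pooling).** *Let $n\ge2$ and $1\le p\le\infty$. Then:*

*(a) $\mathrm{Dist}_p(n,1)=\infty$;*

*(b) $\mathrm{Dist}_p(n,k)\gtrsim n^{2-1/p}/k^3$ for all $2\le k\le n$;*

*(c) $\mathrm{Dist}_p(n,2)\gtrsim n^{3/2}$.*

*Proof.* Let $\Phi$ now be any map of order $k$ with $W_p\le\|\Phi(A)-\Phi(B)\|\le\Gamma W_p$. We use only points of height $1$, and name them by their first coordinate. Definition 1.1 extends $\Phi$ to all diagrams, as a polynomial of degree at most $k$ in the multiplicities.

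For a diagram $C$, put
$$\Theta(x;C)=\frac{d}{dj}\Phi(C+j\{x\})\Big|_{j=0}.$$
This is a fixed linear combination of the values at $j=0,\dots,k$. If $|C|+k\le n$, it is therefore Lipschitz in $x$ and in the points of $C$. For $0<\delta\le1$, consider the polynomial
$$G(j)=\delta^{-1}\big[\Phi(C+j\{x-\delta\}+j\{x+\delta\})-\Phi(C+2j\{x\})\big].$$
It has $G(0)=0$. If $|C|+2\le n$ and $C$ has no point within $2\delta$ of $x$, then $\|G(1)\|\ge1$. By Rademacher's theorem, for fixed $C$ and almost every $x$,
$$G'(0)=\delta^{-1}\big[\Theta(x-\delta;C)+\Theta(x+\delta;C)-2\Theta(x;C)\big]\longrightarrow0\qquad(\delta\to0).\tag{5.1}$$

*(a)* For $k=1$ we have $G(1)=G'(0)$. With $C=\varnothing$ this contradicts (5.1).

*(b)* We begin with a general estimate. Suppose a diagram in $\mathcal D_n$ depends on parameters $\sigma_1,\dots,\sigma_T$, each of which moves its own set of points at unit speed. At almost every parameter value, averaging over random signs gives
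$$\sum_i\|\partial_i\Phi\|^2=\mathbb E\Big\|\sum_i\pm\,\partial_i\Phi\Big\|^2\le\Gamma^2n^{2/p}.\tag{5.2}$$
Moving $n$ distinct points separately shows that $\Gamma\ge n^{1/2-1/p}$.

Put $m=\lfloor n/4\rfloor$ and $t=\lfloor m/(8k^2)\rfloor$. If $t=0$, the last bound already proves (b). So assume $t\ge1$, in which case $t\asymp n/k^2$.

*Step 1 (one cluster).* Let $\mathbf j$ be a random integer in $[t,m]$ with $\mathbb P(\mathbf j=j)\asymp t^3j^{-4}$. Then $\mathbb E\,\mathbf j\lesssim t$. We claim that
$$\|G(1)\|\ge1\ \text{ and }\ \|G'(0)\|\le\tfrac18\quad\Longrightarrow\quad\mathbb E\|G(\mathbf j)\|^2\gtrsim t^4.\tag{5.3}$$

Consider the polynomial $P(j)=(G(j)-jG'(0))/j^2$. Its maximum norm $M$ on the real interval $[0,m]$ is at least $7/8$. By Markov's inequality, $\|P\|\ge M/2$ on the part of $[0,m]$ within distance $2t$ of a maximizer. That set contains at least $t$ integers from $[t,m]$. At each of them,
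$$\|G(j)\|\ge\tfrac7{16}j^2-\tfrac18j\ge\tfrac14j^2.$$
Each contributes $\gtrsim t^3$ to the expectation, which proves (5.3).

*Step 2 (many clusters).* Let $T=\max\{1,\lfloor cn/t\rfloor\}$ for a small absolute constant $c$. For $i\le T$, choose independently a center $x_i$ uniform in $[10i,10i+1]$, a copy $\mathbf j_i$ of $\mathbf j$, and a spread $\sigma_i$ uniform in $[0,\delta_i]$. Form the diagram
$$A=\sum_{i\le T}\mathbf j_i\big(\{x_i-\sigma_i\}+\{x_i+\sigma_i\}\big).$$
Let $C_i$ be $A$ without its $i$-th cluster, and let $G_i$ be the polynomial defined by $x_i$, $\delta_i$ and $C_i$. If $c$ is small, then $|C_i|\le n/2$ with probability at least $1/2$.

We choose $\delta_1,\delta_2,\dots\le1$ in turn so that each event
$$\mathcal E_i=\{|C_i|\le n/2\ \text{ and }\ \|G_i'(0)\|\le1/8\}$$
has probability at least $1/4$. Suppose $\delta_1,\dots,\delta_{i-1}$ are fixed, and temporarily set $\sigma_l=0$ for $l>i$. By (5.1) and Fubini's theorem, for all small $\delta_i$,
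$$\mathbb P\big(|C_i|\le n/2\ \text{ and }\ \|G_i'(0)\|>1/16\big)\le1/4.$$
Fix such a $\delta_i$. Then require all later $\delta_l$ to be so small that restoring their spreads changes $G_i'(0)$ by at most $1/16$. This is possible because $\Theta$ is Lipschitz in the points of $C_i$.

*Step 3 (adding in quadrature).* On $\mathcal E_i$ we have $|A|\le n/2+2m\le n$. Both $\mathcal E_i$ and $G_i$ are independent of $(\mathbf j_i,\sigma_i)$. The average of $\partial_i\Phi(A)$ over $\sigma_i$ equals $G_i(\mathbf j_i)$. Jensen's inequality and (5.3) give
$$\mathbb E\big[\mathbf 1_{|A|\le n}\|\partial_i\Phi(A)\|^2\big]\ge\mathbb E\big[\mathbf 1_{\mathcal E_i}\|G_i(\mathbf j_i)\|^2\big]\gtrsim t^4.$$
By (5.2), $\Gamma^2n^{2/p}\gtrsim Tt^4\gtrsim nt^3\asymp n^4/k^6$.

*(c)* We may assume $n\ge4$; keep $m=\lfloor n/4\rfloor$. For $k=2$,
$$\Theta(x;C)=\Theta(x;\varnothing)+\sum_{y\in C}\phi_2(x,y),$$
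and $\phi_2$ is Lipschitz by inclusion–exclusion. Choose $x_i\in[10i,10i+1]$, for $i\le m$, so that $\Theta(\cdot\,;\varnothing)$ is differentiable at each $x_i$ and $\phi_2$ is differentiable at each $(x_i,x_l)$ with $i\ne l$. For $\epsilon\in\{0,1\}^m$ put
$$A_\epsilon=\sum_i\big(\{x_i-\epsilon_i\delta\}+\{x_i+\epsilon_i\delta\}\big).$$

Changing one $\epsilon_i$ changes $\Phi$ by $\pm\delta G(1)$, where $C$ consists of the other clusters. By the choice of centers, $G'(0)=o(1)$ as $\delta\to0$. Since $G$ is quadratic and $\|G(m)\|\le\Gamma n^{1/p}$, we get
$$\|G(1)\|\le\Gamma n^{1/p}/m^2+o(1).$$
Opposite vertices of the cube are at distance $W_p\gtrsim m^{1/p}\delta$. Enflo's inequality gives $m^{2/p}\lesssim m\cdot\Gamma^2n^{2/p}/m^4$, so $\Gamma\gtrsim n^{3/2}$. $\square$

**Limitations.**

- The bounds are shown to match for $k\le n^{1/4}/\log^3n$. Some restriction is necessary, because (5.2) gives $\mathrm{Dist}_\infty(n,k)\ge\sqrt n$ at every order. We do not know the largest range in which $n^2/k^3$ is correct.
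- For $p<2$ we determine the distortion only at orders one and two.
- The absolute constants are large, and the offset in Corollary 2.2 is of order $n^2R_1$. We make no claim about classification accuracy.

**Future work.** The main remaining problem is to determine $\mathrm{Dist}_p(n,k)$ for $k$ beyond $n^{1/4}$. In particular, we do not know the least order at which pooling matches the best unrestricted embedding.

## Appendix A. Classical Results Used in the Proofs

**Kantorovich duality** (see Divol and Lacombe, 2021). $W_1(A,B)$ is the maximum of $A(f)-B(f)$ over $1$-Lipschitz functions $f$ that vanish on the diagonal. A maximizer satisfies $f(a)-f(b)=|a-b|$ on every edge of an optimal matching.

**Markov's inequality** (see Borwein and Erdélyi, 1995). A real polynomial $P$ of degree at most $k$ satisfies $\max_{[0,m]}|P'|\le(2k^2/m)\max_{[0,m]}|P|$. Pairing with unit vectors extends this to Hilbert-valued polynomials.

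**Rademacher's theorem** (see Benyamini and Lindenstrauss, 2000). A Lipschitz map from an open subset of $\mathbb R^T$ to a Hilbert space is differentiable almost everywhere. For $T=1$ it is the integral of its derivative.

**Enflo's inequality** (Enflo, 1969). Let $F$ map $\{0,1\}^m$ to a Hilbert space, and let $\epsilon$ be uniform. Write $\epsilon^{(i)}$ for $\epsilon$ with its $i$-th entry flipped. Then
$$\mathbb E\|F(\epsilon)-F(\mathbf 1-\epsilon)\|^2\le\sum_{i=1}^m\mathbb E\|F(\epsilon)-F(\epsilon^{(i)})\|^2.$$
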